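# The Exact Error Exponent of Adaptive Search for a Region of Interest Under a Total Energy Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—An unknown region of interest (ROI), drawn from a known family of subsets of $Q$ cells, is to be identified exactly by adaptive measurements whose total energy may never exceed a fixed budget. We find the best exponential rate at which the error probability decays with the budget when the number of stages is unrestricted. For targets of known amplitude $\mu$ in unit Gaussian noise, with cells measured separately, the exponent is $\mu^2(d-1)/(2d^2)$ for every family, where $d$ is a fractional packing number of the family. The formula comes with two-sided bounds at every finite budget. It extends to symmetric non-Gaussian laws, where it contains Berlekamp's zero-rate feedback exponent as the case $d=3$. We also find the exponent for $k$ targets in Gaussian noise with arbitrary beam patterns, when $k=1$ or $Q\ge 2k+2$. For asymmetric laws and pulses of fixed energy, we find it when every subset is a possible ROI, and also when the number of targets is known and a skewness condition holds. Swerling II and Poisson returns satisfy this condition.

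**Index Terms**—Adaptive sensing, energy allocation, error exponent, fixed budget, search methods, sparse signals.

## I. INTRODUCTION

This paper asks how reliably an ROI can be located with a given amount of energy. A radar has a fixed frame time, and an X-ray scan has a fixed dose. In both cases the budget must hold on every run, including runs in which the early measurements are misleading.

Bashan, Raich, and Hero [1] study search under such a constraint. They minimize a convex cost, related to the Chernoff bound on error probability, over two-stage policies with statistically independent targets. Their formulation also allows more stages and general beam patterns, and their radar example has fluctuating returns. We study the error probability itself in these wider settings, and allow arbitrary dependence between cells.

Much is known when only the *expected* effort is constrained. Chernoff's sequential design [2] is asymptotically optimal, and Cohen and Zhao [3] give asymptotically optimal index rules for search. For one Brownian target with a uniform prior, observing the most probable cell was recently shown to be exactly optimal [4]. These policies recover from misleading data by running longer, which a hard budget forbids.

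For a hard budget and two hypotheses, adaptation does not improve the exponent [5]. For more hypotheses, Nitinawarat, Atia, and Veeravalli [6] show that it can, and give upper and lower bounds that do not coincide in general. Komiyama, Tsuchiya, and Honda [7] describe optimal rates for the related best-arm problem through variational problems. Castañón [8] finds an optimal fixed-horizon policy for one target with symmetric observations, and a Brownian counterpart appears in [9]. We do not claim that special case as new. Berlekamp [10] finds the zero-rate exponent of the binary symmetric channel with feedback, which is a search problem in which every yes/no question is allowed.

Work on adaptive support recovery gives energy thresholds for sparse signals [11] and for several structured families [12]. With arbitrary beams and one target, the compressive binary search of Malloy and Nowak [13] guarantees the exponent $\mu^2/(16Q)$. These results do not determine the exponent for a given finite family.

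Our contributions are three exact formulas.

1. For cell-by-cell measurements with Gaussian or other symmetric laws, we find the exponent of **every** ROI family (Theorem 1).
2. For $k$ targets of known amplitude in Gaussian noise, we find the exponent over all beam patterns, when $k=1$ or $Q\ge 2k+2$ (Theorem 2).
3. For asymmetric laws and pulses of fixed energy, we find the exponent under the independent-cell prior of [1]. We also find it for $k$ targets under a skewness condition (Theorem 3).

To our knowledge these formulas are new, apart from the special cases just cited.

The proofs build on established ideas. The converse combines change of measure with a two-phase adversary in the spirit of Berlekamp's argument for three messages. Tempered posteriors have been used in feedback coding [14], and our policy combines them with an information projection [15]. The number $d$ is a fractional relative of the extended teaching dimension [16].

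Section II states the problem and proves the converse bound. Section III gives the policy and proves Theorems 1 and 2. Section IV compares the results with exhaustive search. Section V treats fluctuating targets, and Section VI concludes. An eigenvalue inequality is proved in the Appendix.

## II. PROBLEM FORMULATION

Let $\mathcal X=\{1,\dots,Q\}$, and let $\mathcal S$ be a family of $M\ge2$ distinct subsets of $\mathcal X$. The ROI $\Psi$ belongs to $\mathcal S$. A policy sends a bounded number of pulses, each chosen from the preceding returns, and then reports an estimate $\hat\Psi$. Its total energy must be at most $\Lambda$ on every path. Define

$$P^*(\Lambda)=\inf_{\text{policies}}\frac1M\sum_{S\in\mathcal S}P_S(\hat\Psi\ne S),\qquad \mathsf E=\lim_{\Lambda\to\infty}\frac1\Lambda\log\frac1{P^*(\Lambda)}.$$

Logarithms are natural. Existence of the limit is part of each exact result below. The exponent is the same for the worst-case error and for every prior with support $\mathcal S$.

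For a distribution $w$ on $\mathcal S$, let $p_i(w)=\sum_{S\ni i}w_S$, and let $\Sigma(w)$ be the covariance matrix of the indicator vector $\mathbf 1_S$.

### A. Observation Models

In the **Gaussian model**, a pulse is a vector $a\in\mathbb R^Q$. It has energy $\|a\|^2$ and returns

$$y=\mu\langle a,\mathbf 1_\Psi\rangle+n,$$

where $\mu>0$ is known and the noises $n$ are independent $\mathcal N(0,1)$ variables. A *cell-wise* policy uses only $a=\sqrt\lambda\,e_i$. A *beam* policy may use any $a$. A stage with several simultaneous returns is a special case of a sequence of pulses.

In the **pulse model**, each pulse has unit energy and addresses one cell. Its return has density $f_1$ if the cell is in $\Psi$ and $f_0$ otherwise, independently from pulse to pulse. We assume throughout that $f_0\ne f_1$ have a common support and that $\log(f_1/f_0)$ has a finite second moment under both.

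In either model, $f_S$ denotes the density of the current return when $\Psi=S$. For $0\le s\le1$, put

$$C(s)=-\log\int f_1^sf_0^{1-s},\qquad g_s=e^{C(s)}f_1^sf_0^{1-s}.$$

The function $C$ is strictly concave and continuously differentiable, with $C(0)=C(1)=0$. Write $C^*=C(s^*)$ for its maximum. The laws are *symmetric* if $C(s)=C(1-s)$. With $D$ denoting Kullback–Leibler divergence, direct calculation gives

$$pD(g_s\|f_1)+(1-p)D(g_s\|f_0)=C(s)+(p-s)C'(s).\tag{1}$$

For cell-wise Gaussian pulses of unit energy, $C(s)=\mu^2s(1-s)/2$. At energy $\lambda$, both sides of (1) are multiplied by $\lambda$.

### B. The Search Dimension

For any $A\subseteq\mathcal X$, not necessarily in $\mathcal S$, define

$$d(A)=\max\Big\{\sum_{S\in\mathcal S}\omega_S:\ 0\le\omega_S\le1,\ \ \sum_{S:\,i\in S\triangle A}\omega_S\le1\ \text{ for all } i\Big\}.\tag{2}$$

The *search dimension* of $\mathcal S$ is $d=\max_A d(A)$. It counts, fractionally, how many hypotheses can be packed around one pattern so that each cell contradicts at most one of them. Taking $A\in\mathcal S$ shows that $d\ge2$.

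### C. A Lower Bound on the Error Probability

A *decoy* is a rule that assigns a return density $g$ to each history and next pulse. In the Gaussian model, $g$ must be normal with unit variance. In the pulse model, it must be one of the $g_s$.

Let $t$ be the energy spent so far, and let $L_S$ be the sum of $D(g\|f_S)$ over the pulses sent. Within a chosen subfamily of $\mathcal S$, the two members with the smallest values $L_{(1)}\le L_{(2)}$ are the *leader* and the *runner-up*. Ties are broken by a fixed order of our choice.

**Lemma 1:** Let $0<c\le1/2$, $\alpha\ge\alpha'\ge0$, and $\beta=c\alpha+(1-c)\alpha'>0$. Suppose that:

(i) some decoy keeps $cL_{(1)}+(1-c)L_{(2)}\le\beta t$ along every sequence of pulses;

(ii) for every leader $S$ and runner-up $S'$ arising under that decoy, and every pulse of energy $\lambda$, some allowed $g$ has $D(g\|f_S)\le\alpha\lambda$ and $D(g\|f_{S'})\le\alpha'\lambda$.

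Then $\limsup\Lambda^{-1}\log(1/P^*)\le\beta$. In the Gaussian model, for every $\Lambda>0$,

$$\sqrt{\log(1/P^*(\Lambda))}\le\sqrt{\beta\Lambda}+\sqrt{\log 2M}.\tag{3}$$

*Proof:* We may assume that the policy is deterministic, spends exactly $\Lambda$, and uses pulses of energy at most $\delta$. In the pulse model $\delta=1$. In the Gaussian model $\delta$ can be made arbitrarily small, since the return of $a$ can be simulated from $r$ returns of $a/\sqrt r$.

Use the decoy in (i) until the first time that

$$L_{(1)}+\alpha(\Lambda-t)\le\beta\Lambda.\tag{4}$$

By (i), this occurs no later than $t=\Lambda$. At that time,

$$L_{(1)}\ge\beta\Lambda-\alpha(\Lambda-t)-\alpha\delta.\tag{5}$$

Indeed, if no pulse has been sent, (5) follows from $\alpha\ge\beta$. Otherwise (4) failed one pulse earlier, and $L_{(1)}$ is nondecreasing.

Now freeze the leader $S$ and the runner-up $S'$, and use (ii) for all remaining pulses. By (4), the final value of $L_S$ is at most $\beta\Lambda$. By (i) and (5),

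$$(1-c)\big[L_{(2)}+\alpha'(\Lambda-t)\big]\le\beta t-c\beta\Lambda+\beta(\Lambda-t)+c\alpha\delta=(1-c)\beta\Lambda+c\alpha\delta.$$

Hence, on every path, two hypotheses finish with $L_S\le B:=\beta\Lambda+\alpha\delta$. At least one of them differs from $\hat\Psi$.

Let $\mathbb Q$ be the law of the returns under this two-phase decoy. Then $\log(d\mathbb Q/dP_S)=L_S+N_S$, where $N_S$ is a zero-mean $\mathbb Q$-martingale. Suppose that $h$ satisfies

$$\mathbb Q(L_S\le B,\ N_S>h)\le\frac1{2M}\quad\text{for all }S.\tag{6}$$

Then

$$\sum_SP_S(\hat\Psi\ne S)=\mathbb E_{\mathbb Q}\sum_{S\ne\hat\Psi}e^{-L_S-N_S}\ge\tfrac12e^{-B-h}.$$

In the pulse model, the increments of $N_S$ have uniformly bounded conditional variance, because $g_s\le e^{C^*}(f_0+f_1)$. Chebyshev's inequality gives (6) with $h=O(\sqrt\Lambda)$.

In the Gaussian model, each increment of $N_S$ is conditionally normal, with variance twice the increment of $L_S$. Thus $\exp(\theta N_S-\theta^2L_S)$ has mean one for every $\theta$, and the probability in (6) is at most $e^{-h^2/(4B)}$. Take $h=2\sqrt{B\log2M}$ and let $\delta\to0$ to obtain (3). ∎

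The next lemma verifies (ii) for cell-wise pulses.

**Lemma 2:** Let $0<c\le1/2$ satisfy $C'(1-c)\le0$. Put $\alpha=D(g_{1-c}\|f_0)$ and $\alpha'=D(g_{1-c}\|f_1)$. Then $\alpha\ge\alpha'$ and $c\alpha+(1-c)\alpha'=C(1-c)$. Condition (ii) holds whenever $S\subset S'$. It holds for all pairs if

$$C(1-s)\ge C(s)\quad\text{for }0\le s\le1/2.\tag{7}$$

*Proof:* By (1), $J(s)=(1-s)\alpha+s\alpha'$ is the tangent to $C$ at $1-c$. It is nonincreasing and lies above $C$, which gives the first two assertions.

On a cell where $S$ and $S'$ agree, use their common law. On a cell in $S'\setminus S$, use $g_{1-c}$.

On a cell in $S\setminus S'$, we need $D(g\|f_1)\le\alpha$ and $D(g\|f_0)\le\alpha'$. If $\alpha-\alpha'\ge C'(0)=D(f_0\|f_1)$, use $f_0$. Otherwise choose $s_0$ with $C'(s_0)=\alpha-\alpha'$.

The reflected line $J(1-s)$ lies above $C$. For $s\le1/2$ this follows from (7), and for $s\ge1/2$ it follows from $J(1-s)\ge J(s)$. The tangent to $C$ at $s_0$ is parallel to the reflected line, so it lies below it. Evaluating both lines at $1$ and $0$ and using (1) shows that $g_{s_0}$ has the required properties. ∎

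## III. SEARCH POLICY

The probability of error is governed by the second most likely hypothesis. Our policy therefore limits the weight of the most likely one before choosing a pulse.

### A. The Capped Posterior Policy

Fix numbers $\kappa_R(S)$ for $R,S\in\mathcal S$, with $\kappa_R(R)=0$ and $\kappa_R(S)\ge1$ otherwise. Let $K_R$ be the set of distributions $w$ with $\langle w,\kappa_R\rangle\ge1$. It contains every distribution with $w_R=0$.

**Algorithm 1** (parameters $0<\gamma\le1$ and pulse energy $\delta$)

- **Step 1:** From the current log-likelihoods $x_S$, form the distribution $q_S\propto e^{\gamma x_S}$.
- **Step 2:** Choose $R$ maximizing $\min_{w\in K_R}D(w\|q)$, and let $w$ be the corresponding minimizer.
- **Step 3:** Send a pulse of energy $\delta$ to a cell maximizing $C(p_i(w))$. If beams are allowed, send it along a top eigenvector of $\Sigma(w)$ instead.
- **Step 4:** Repeat until the budget is spent. Report a maximum-likelihood hypothesis.

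Call $w$ *critical* if $\langle w,\kappa_R\rangle=1$ for some $R$, or if $w\in K_R$ for every $R$. Step 2 always produces a critical $w$: either $q$ lies in every $K_R$, or it is projected onto the boundary of one of them.

Except in Theorem 3(a), we take $\kappa_R(S)=1/(1-c)$ for $S\ne R$ and call $c$ the *cap*. Then $K_R=\{w:w_R\le c\}$. Step 2 lowers the largest entry of $q$ to $c$ if it exceeds $c$, and rescales the others. A distribution is critical exactly when **some weight equals $c$ or all weights are at most $c$**.

**Lemma 3:** Suppose every critical $w$ has $\max_iC(p_i(w))\ge\beta$ or, if beams are allowed, $\mu^2\lambda_{\max}(\Sigma(w))/2\ge\beta$. Then $\liminf\Lambda^{-1}\log(1/P^*)\ge\beta$. In the Gaussian model, for every $\Lambda>0$,

$$\sqrt{\log(1/P^*(\Lambda))}\ge\sqrt{\beta\Lambda}-\sqrt{\log M}.\tag{8}$$

*Proof:* With $H$ denoting entropy, define

$$\Phi(x)=\min_R\max_{\pi\in K_R}\big[\langle\pi,x\rangle+H(\pi)/\gamma\big].$$

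The bracket equals $\gamma^{-1}\big[\log\sum_Se^{\gamma x_S}-D(\pi\|q)\big]$, so the pair $(R,w)$ of Step 2 attains $\Phi(x)$. Clearly $\Phi(0)\le\gamma^{-1}\log M$. Restricting to $\pi_R=0$ and using $\gamma\le1$ gives

$$e^{\Phi(x)}\ge\min_R\Big(\sum_{S\ne R}e^{\gamma x_S}\Big)^{1/\gamma}\ge\sum_{S\ne\hat\Psi}e^{x_S}.\tag{9}$$

Since $w$ minimizes $D(\cdot\|q)$ on the closed convex set $K_R$, the Pythagorean inequality [15] gives $D(\pi\|q)\ge D(\pi\|w)+D(w\|q)$ for every $\pi\in K_R$. Hence, for any increment $\xi$,

$$\Phi(x+\xi)-\Phi(x)\le\max_\pi\big[\langle\pi,\xi\rangle-D(\pi\|w)/\gamma\big]=\frac1\gamma\log\sum_Sw_Se^{\gamma\xi_S}.$$

Taking $\xi_S=\log f_S(y)$ yields

$$\int e^{\Phi(x+\xi)}dy\le\rho\,e^{\Phi(x)},\qquad \rho=\sup_{w\text{ critical}}\int\Big(\sum_Sw_Sf_S^\gamma\Big)^{1/\gamma}dy,\tag{10}$$

where $f_S$ refers to the pulse selected for $w$. Integrating (9) over all $n=\Lambda/\delta$ returns gives

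$$\sum_SP_S(\hat\Psi\ne S)\le M^{1/\gamma}\rho^n.\tag{11}$$

In the pulse model, the integral defining $\rho$ is $\int(pf_1^\gamma+(1-p)f_0^\gamma)^{1/\gamma}$ with $p=p_i(w)$. It is continuous in $p$ and decreases to $e^{-C(p)}$ as $\gamma\downarrow0$. By Dini's theorem the convergence is uniform on $[0,1]$. Thus $\rho\le e^{-\beta}+o(1)$, and the claim follows from (11).

In the Gaussian model, center the means of the return under $w$ and write them as $\sqrt\delta\,b_S$. The $b_S$ are uniformly bounded, and $V=\sum w_Sb_S^2\ge2\beta$ by hypothesis. With $Y\sim\mathcal N(0,1)$, the integral equals

$$\mathbb E\Big(\sum_Sw_Se^{\gamma(\sqrt\delta\,b_SY-\delta b_S^2/2)}\Big)^{1/\gamma}=1+\frac{\delta V}2\,\mathbb E(\gamma Y^2-1)+O(\delta^{3/2}).$$

The remainder is uniform in $w$, because for $\delta\le1$ the third derivative of the integrand in $\sqrt\delta$ is bounded by $Ke^{K|Y|}$ for a constant $K$. So $\rho\le1-(1-\gamma)\beta\delta+O(\delta^{3/2})$. Letting $n\to\infty$ in (11),

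$$P^*(\Lambda)\le M^{1/\gamma-1}e^{-(1-\gamma)\beta\Lambda}.$$

If $\beta\Lambda\ge\log M$, the choice $\gamma=\sqrt{\log M/(\beta\Lambda)}$ gives (8). Otherwise (8) is trivial. ∎

### B. Optimality for Every ROI Family

**Theorem 1:** Let $\mathcal S$ be any family of $M\ge2$ subsets, with search dimension $d$. For cell-wise policies in the Gaussian model,

$$\mathsf E=\frac{\mu^2(d-1)}{2d^2},$$

and, for every $\Lambda>0$,

$$\sqrt{\mathsf E\Lambda}-\sqrt{\log M}\ \le\ \sqrt{\log\frac1{P^*(\Lambda)}}\ \le\ \sqrt{\mathsf E\Lambda}+\sqrt{\log2M}.\tag{12}$$

In the pulse model with symmetric laws, $\mathsf E=C(1/d)$.

*Proof:* Put $c=1/d$ and $\beta=C(c)=C(1-c)$.

For achievability, use the cap $c$. By Lemma 3 and concavity, it suffices to show that every critical $w$ has a marginal in $[c,1-c]$.

Suppose that one does not. Let $A=\{i:p_i>1/2\}$ and $\epsilon=\max_i\min(p_i,1-p_i)<c$. Every $S\ne A$ disagrees with $A$ in some cell, so $w_S\le\epsilon$. Criticality then forces $w_A\le c$ if $A\in\mathcal S$. In particular $\epsilon>0$.

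Set $\omega_S=w_S/\epsilon$ for $S\ne A$, and set $\omega_A=1$ if $A\in\mathcal S$. This is feasible in (2). Its total is $1/\epsilon$ if $A\notin\mathcal S$, and at least $1+(1-c)/\epsilon$ otherwise. Both exceed $d$, a contradiction.

For the converse, let $A$ and $\omega$ attain $d$, and put $w=\omega/d$. All weights are at most $c$. Also $p_i\le c$ outside $A$, and $p_i\ge1-c$ inside $A$.

Use the decoy $g_c$ outside $A$ and $g_{1-c}$ inside $A$. Since $C'(c)\ge0\ge C'(1-c)$, identity (1) shows that $\sum w_SL_S$ grows by at most $\beta$ per unit energy. The leader has weight at most $c$, so

$$cL_{(1)}+(1-c)L_{(2)}\le\sum_Sw_SL_S\le\beta t.$$

This is condition (i) of Lemma 1, and Lemma 2 gives (ii). ∎

### C. Arbitrary Beam Patterns

**Theorem 2:** Let $\mathcal S$ consist of all $k$-element subsets of $\mathcal X$, and put $\ell=Q-k\ge1$. Assume $k=1$ or $Q\ge2k+2$. For beam policies in the Gaussian model,

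$$\mathsf E=\frac{\mu^2(2\ell-1)}{4\ell^2},$$

and (12) holds with $M=\binom Qk$.

*Proof:* Put

$$c=\frac1{2\ell},\qquad\eta=\frac{1-c}\ell=2c(1-c),\qquad\beta=\frac{\mu^2\eta}2.$$

Lemma 4 in the Appendix shows that $\lambda_{\max}(\Sigma(w))\ge\eta$ for every $w$ that is critical for the cap $c$. Lemma 3 then gives achievability.

For the converse, fix a set $A$ of $k-1$ cells and take the $\ell+1$ hypotheses $A\cup\{i\}$, $i\notin A$. Let the decoy have mean $\mu\langle a,\mathbf 1_A\rangle$. A pulse adds $\mu^2a_i^2/2$ to $L_{A\cup\{i\}}$, so these values sum to at most $\mu^2t/2$. Since $c\le\eta$,

$$cL_{(1)}+(1-c)L_{(2)}\le\eta\big(L_{(1)}+\ell L_{(2)}\big)\le\beta t.$$

For condition (ii), use the mean $\mu\langle a,c\mathbf 1_S+(1-c)\mathbf 1_{S'}\rangle$. Because $\|\mathbf 1_S-\mathbf 1_{S'}\|^2=2$, we may take $\alpha=\mu^2(1-c)^2$ and $\alpha'=\mu^2c^2$. These satisfy $c\alpha+(1-c)\alpha'=\beta$, and Lemma 1 applies. ∎

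## IV. COMPARISON OF SEARCH ALGORITHMS

### A. Gain Over Exhaustive Search

In the Gaussian model, equal energy allocation has exponent $\mu^2\Delta/(8Q)$, where $\Delta=\min_{S\ne S'}|S\triangle S'|$. The table gives the optimal exponent and its ratio to this value. As before, $\ell=Q-k$.

| ROI family | $d$ | $\mathsf E/\mu^2$ | Gain |
|---|---|---|---|
| All subsets | $Q+1$ | $\dfrac{Q}{2(Q+1)^2}$ | $\dfrac{4Q^2}{(Q+1)^2}$ |
| $k$ cells, $k\le Q/2$ | $\ell+1$ | $\dfrac{\ell}{2(\ell+1)^2}$ | $\dfrac{2Q\ell}{(\ell+1)^2}$ |
| $k$ cells with beams, as in Theorem 2 | n/a | $\dfrac{2\ell-1}{4\ell^2}$ | $\dfrac{Q(2\ell-1)}{\ell^2}$ |
| Arcs of $b\le Q/3$ cells on a circle | $Q/b$ | $\dfrac{b(Q-b)}{2Q^2}$ | $2b(1-b/Q)$ |

The values of $d$ follow from (2).

- *All subsets.* Each $S\ne A$ appears in some cell constraint, so $d\le Q+1$. The empty set and the singletons attain this bound.
- *$k$ cells.* If $|A|<k$, any $\ell+1$ cells outside $A$ meet every hypothesis, so $d(A)\le\ell+1$. Equality holds when $|A|=k-1$. If $|A|\ge k$, using cells inside $A$ gives $d(A)\le k+1$.
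- *Arcs.* Summing the cell constraints and using equal weights gives $d(\emptyset)=Q/b$ and $d(\mathcal X)=Q/(Q-b)$. Any other $A$ has adjacent cells $i\notin A$ and $i+1\in A$. Only one arc agrees with $A$ on both, so $d(A)\le3$.

The estimation gain in [1] grows like the reciprocal of the fraction of occupied cells. Reliability behaves differently. For a sparse, unstructured ROI in a large domain, the best gain is about 3 dB if the number of targets is known, and about 6 dB if it is unknown. With $k$ known, beams add only the factor $1+3/(2\ell)-1/(2\ell^3)$. For a contiguous target, the gain grows with its extent.

### B. Relation to Feedback Coding

Take $M\ge3$ messages and one cell for each yes/no question about the message. Any three hypotheses can be packed around their cell-wise majority, so $d\ge3$.

If $d>3$, the distribution $\omega/d$ has all weights below $1/3$. Some set of messages then has mass in $[1/3,2/3]$, which violates the constraint for the corresponding cell. Hence $d=3$.

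For answers that are flipped with probability $\varepsilon$, Theorem 1 gives

$$\mathsf E=-\log\big(\varepsilon^{1/3}(1-\varepsilon)^{2/3}+\varepsilon^{2/3}(1-\varepsilon)^{1/3}\big).$$

This is Berlekamp's exponent [10]. For a restricted set of questions that still distinguishes the messages, $1/3$ and $2/3$ become $1/d$ and $1-1/d$.

### C. Finitely Many Stages and Unknown Amplitudes

**Proposition 1:** In the cell-wise Gaussian model, let $\mathsf E$ be as in Theorem 1.

(a) With a fixed number $T\ge4\log M$ of stages, the exponent $\mathsf E-(\mu^2/2)\sqrt{(\log M)/T}$ is achievable.

(b) If the target amplitudes are unknown but at least $\mu$, the optimal worst-case exponent with unrestricted stages is still $\mathsf E$.

*Proof:* For (a), run Algorithm 1 with $T$ pulses. Put $\sigma=\mu^2\Lambda/T$, $h=4\sqrt{(\log M)/T}\le2$, and $\gamma=h/\sigma$, which is at most one for large $\Lambda$.

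Under $g_p$, the log-likelihood ratio $\zeta$ of one pulse is $\mathcal N((p-\frac12)\sigma,\sigma)$. Hoeffding's lemma bounds the integral defining $\rho$ by

$$e^{-\sigma p(1-p)/2}\,\mathbb E_{g_p}e^{\gamma\zeta^2/8}\le\sqrt2\,e^{-\mathsf E\Lambda/T+h\sigma/16}.$$

By (11), the loss in exponent is at most $\mu^2[(\log M)/(hT)+h/16]$, which is the stated amount.

For (b), run the policy designed for amplitude $\mu$, and let $S$ be the true ROI. By (9), $U=e^{\Phi(x)-x_S}$ is at least one when an error occurs. By (10), at amplitude $\mu$ each pulse multiplies its conditional expectation by at most $\rho$.

Now $\Phi$ is nondecreasing in each coordinate, and $\Phi(x)-x_S=\Phi(x-x_S\mathbf 1)$. So the updated $U$ is a nonincreasing function of a return from a cell in $S$, and larger amplitudes preserve the bound. Thus $P_S(\hat\Psi\ne S)\le M^{1/\gamma}\rho^n$, which gives the exponent $\mathsf E$ as in Lemma 3. Theorem 1 supplies the converse. ∎

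## V. APPLICATION—FLUCTUATING TARGETS IN A RADAR SYSTEM

Under the Swerling II model, the received power is exponentially distributed and independent from pulse to pulse. The budget is the number of pulses, and $C$ is no longer symmetric.

For $0\le\beta\le C^*$, define $u=u(\beta)$ and $v=v(\beta)$ by

$$\{s:C(s)\ge\beta\}=[u,\,1-v].$$

Both functions are continuous and increasing, and both vanish at zero. Call the laws *one-sided* if $C(1-s)-C(s)$ does not change sign on $[0,1/2]$.

**Theorem 3:** In the pulse model:

(a) If $\mathcal S$ consists of all subsets of $\mathcal X$, then $\mathsf E$ is the largest $\beta\le C^*$ such that

$$Q\max(u,v)+\min(u,v)\le1.\tag{13}$$

(b) If $\mathcal S$ consists of all $k$-element subsets, $1\le k<Q$, and the laws are one-sided, then $\mathsf E$ is the largest $\beta\le C^*$ such that

$$\max\big((Q-k)u,\ kv\big)+\min(u,v)\le1.\tag{14}$$

This exponent is achievable even when the laws are not one-sided.

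*Proof:* Let $\beta>0$ be the stated value. Complementing every ROI and exchanging $f_0$ with $f_1$ exchanges $u$ with $v$, and $k$ with $\ell=Q-k$. We may therefore assume $v\le u$, so that $v\le1/2$.

For one-sided laws, choose the orientation in which (7) holds. This orientation does give $v\le u$. If $u\le1/2$, then $C(1-u)\ge C(u)=\beta$, so $1-u\le1-v$. Otherwise $v\le1-u<u$.

*Achievability.* Suppose that $w$ has no marginal in $[u,1-v]$, and let $A=\{i:p_i>1-v\}$. Then $p_i<u$ outside $A$. By Lemma 3, it suffices to show that $w$ is not critical.

For (a), take

$$\kappa_R(S)=\frac{|S\setminus R|}{1-v}+\frac{|R\setminus S|}{1-u},\qquad\text{so that}\qquad\langle w,\kappa_R\rangle=\sum_{i\notin R}\frac{p_i}{1-v}+\sum_{i\in R}\frac{1-p_i}{1-u}.$$

If $R\ne A$, one term exceeds $1$. If $R=A$, every term is below $1/Q$ by (13). Thus $w$ is not critical.

For (b), use the cap $v$. Condition (14) says that $\ell u+v\le1$ and $(k+1)v\le1$. If $|A|>k$, every hypothesis omits one of $k+1$ fixed cells of $A$. This would give $1<(k+1)v$, so $|A|\le k$.

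A hypothesis that does not contain $A$ has weight below $v$. A hypothesis $S\supseteq A$ has

$$1-w_S\le\sum_{i\notin S}p_i<\ell u\le1-v,$$

so its weight exceeds $v$. Such an $S$ exists, and therefore $w$ is not critical.

*Converse.* If $\beta=C^*$, apply Lemma 1 with $g_{s^*}$ on every pulse and $\alpha=\alpha'=C^*$. Otherwise equality holds in (13) or (14), and we apply Lemmas 1 and 2 with $c=v$.

For (a), we have $Qu+v=1$. Take the empty set and the singletons, with weights $v$ and $u$ respectively, and use the decoy $g_u$. By (1), $\sum w_SL_S=\beta t$. Since $C'(u)\ge0$, the empty set can always be taken as the leader. This gives (i). The leader is contained in the runner-up, so Lemma 2 gives (ii) without one-sidedness.

For (b), Lemma 2 gives (ii) for every pair. There are two cases for (i).

- *Case $\ell u+v=1$.* Fix a set $A$ of $k-1$ cells and take the hypotheses $A\cup\{i\}$. Use $f_1$ on $A$ and $g_u$ elsewhere. Give weight $v$ to any one hypothesis and $u$ to the other $\ell$. The marginals outside $A$ are at most $u$, so (1) gives $\sum w_SL_S\le\beta t$ for each such choice. Choosing the current leader gives (i).
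- *Case $(k+1)v=1$.* Fix a set $A$ of $k+1$ cells and take the hypotheses $A\setminus\{i\}$, each with weight $v$. Use $g_{1-v}$ on $A$ and $f_0$ elsewhere. Again (1) gives $\sum w_SL_S\le\beta t$, and (i) follows. ∎

If $C''$ is monotone, then $C(1-s)-C(s)$ is convex or concave on $[0,1/2]$ and vanishes at both ends. The laws are then one-sided. For Swerling II returns with $r=1/(1+\mathrm{SNR})$,

$$C(s)=\log(1-s+sr)-s\log r,\qquad C''(s)=-\frac{(1-r)^2}{(1-s+sr)^2}.$$

For Poisson counts with positive means $m_0\ne m_1$, $C''(s)=-m_1^sm_0^{1-s}\log^2(m_1/m_0)$. Both second derivatives are monotone, so both parts of Theorem 3 apply to these models.

## VI. CONCLUSIONS AND FUTURE WORK

For cell-wise search with symmetric laws and a hard budget, the error exponent depends on the ROI family only through its search dimension. The same policy and converse give exact exponents with beam patterns and with asymmetric laws for the families in Theorems 2 and 3.

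Several cases remain open. We have no formula for a general family with beams or with asymmetric laws. Theorem 2 does not cover $Q\in\{2k,2k+1\}$ with $k\ge2$, and the converse in Theorem 3(b) uses one-sidedness. The bounds (12) are sharp to first order only when $\mathsf E\Lambda\gg\log M$. Finally, Algorithm 1 keeps one weight per hypothesis, so large families call for implementations that exploit their structure.

## APPENDIX

**Lemma 4:** Under the assumptions of Theorem 2, every $w$ that is critical for the cap $c=1/(2\ell)$ satisfies $\lambda_{\max}(\Sigma(w))\ge\eta=(1-c)/\ell$.

### A. The Case of $k=1$

Here $\Sigma=\operatorname{diag}(w)-ww^\top$. If $\ell=1$, the only critical distribution is $(\frac12,\frac12)$, and $\lambda_{\max}=\frac12=\eta$.

Let $\ell\ge2$. The largest weight is at least $1/(\ell+1)>c$, so criticality implies that some weight equals $c<\eta$. The other $\ell$ weights have mean $\eta$.

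If two of them are at least $\eta$, choose $a\ne0$ supported on those two cells with $\langle w,a\rangle=0$. Then $a^\top\Sigma a\ge\eta\|a\|^2$.

Otherwise $\ell-1$ of them are below $\eta$, with mean $m$, and the last is $\eta+(\ell-1)(\eta-m)$. The matrix determinant lemma gives

$$\det(\eta I-\Sigma)=\eta\,\prod_i(\eta-w_i)\cdot\sum_i\frac{w_i}{\eta-w_i}.$$

The product is negative. By Jensen's inequality and $c/(\eta-c)=\ell/(\ell-1)$, the sum is at least

$$\frac\ell{\ell-1}-1-\frac\eta{(\ell-1)(\eta-m)}+\frac{(\ell-1)m}{\eta-m}=\frac m{\eta-m}\Big(\ell-1-\frac1{\ell-1}\Big)\ge0.$$

So $\eta I-\Sigma$ is not positive definite, which proves the claim.

### B. The Case of $2\le k\le\ell-2$

Here $\ell\ge4$. Suppose that $\lambda_{\max}(\Sigma)<\eta$. We show that $w$ is not critical.

Let $Z$ be the indicator vector of a set drawn from $w$. Since $\sum Z_i$ is constant and $Q\le2\ell-1$, testing $\Sigma$ on $e_i-\mathbf 1/Q$ gives

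$$p_i(1-p_i)<\eta\Big(1-\frac1Q\Big)\le\frac1\ell\Big(1-\frac1\ell\Big).$$

Hence $\min(p_i,1-p_i)<1/\ell$ for every $i$. Let $A=\{i:p_i>1/2\}$. If $|A|>k$, every hypothesis omits one of $k+1$ fixed cells of $A$, which would give $1<(k+1)/\ell$. Thus $|A|\le k$, and some hypothesis contains $A$. It now suffices to prove two claims.

*Claim 1: If $S\not\supseteq A$, then $w_S<c$.*

Choose $i\in A\setminus S$ and $j\in S\setminus A$, and put $U=1-Z_i+Z_j$. Suppose $w_S\ge c$. Then $\Pr(U=2)\ge c$, and $e=\mathbb EU$ satisfies $2c\le e<4c\le1-2c$. Therefore

$$\operatorname{Var}U=e(1-e)+2\Pr(U=2)\ge2c(1-2c)+2c=2\eta.$$

Since $\|e_j-e_i\|^2=2$, this contradicts $\lambda_{\max}<\eta$.

*Claim 2: If $S\supseteq A$, then $w_S>c$.*

Suppose $w_S\le c$. All sums below run over the $\ell$ cells outside $S$, where $p_i<1/\ell$. Put $N=\sum Z_i$. Then $N\le\ell-2$ and $\Pr(N\ge1)=1-w_S\ge\ell\eta$.

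Let $m_i=p_i-\mathbb EN/\ell$ and $b_i=1+\ell m_i$. We have

$$\sum m_i=0,\qquad-\frac1\ell<m_i<\frac1\ell-\eta=\frac1{2\ell^2},$$

so $0<b_i<2$ and $\sum b_i=\ell$. The variable $Z_i-N/\ell$ is a linear form in $Z$ whose coefficient vector has squared norm $1-1/\ell$. Hence

$$\sum b_i\operatorname{Var}(Z_i-N/\ell)<(\ell-1)\eta.\tag{15}$$

On the other hand, with $W=\sum m_iZ_i$,

$$\sum b_i(Z_i-N/\ell)^2=\frac{N(\ell-N)}\ell+(\ell-2N)W\ \ge\ \Big(1-\frac1\ell\Big)\mathbf 1\{N\ge1\}+(\ell-2)W.$$

Both sides vanish when $N=0$. When $N\ge1$, their difference is

$$(N-1)\Big[\frac{\ell-1-N}\ell-2W\Big]\ge(N-1)\Big[\frac1\ell-\frac N{\ell^2}\Big]\ge0.$$

Take expectations, using $\mathbb EW=\sum m_i^2$ and $\mathbb E(Z_i-N/\ell)=m_i$. This gives

$$\sum b_i\operatorname{Var}(Z_i-N/\ell)\ge(\ell-1)\eta+\sum(\ell-2-b_i)m_i^2\ge(\ell-1)\eta,$$

which contradicts (15). ∎
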